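# Necessarily Optimal and Minmax Regret Sets of Solutions in Bottleneck Problems with Ill-known Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper bottleneck combinatorial optimization problems with interval or fuzzy weights are considered. It is asked how many solutions must be prepared so that one of them is certain to be optimal, and how close to optimality $k$ prepared solutions can come. For interval weights, a smallest necessarily optimal set of solutions is constructed in time polynomial in the input size and the size of the set, for paths, assignments, spanning trees and all other problems described by the intersection of two matroids. For each fixed $k$, the least maximal regret of $k$ solutions is shown to be approximable within 2 whenever the deterministic problem is polynomially solvable. Unless P = NP, this factor is best possible for assignments if $k\ge2$ and for spanning trees if $k\ge3$. For two spanning trees, and for a fixed number $k\ge2$ of paths in an undirected or acyclic network, the problem is strongly NP-hard but has a polynomial time approximation scheme. The algorithms extend to fuzzy weights, up to a prescribed error in the degree of necessity.

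*Keywords:* bottleneck combinatorial optimization, interval, fuzzy interval, necessary optimality, minmax regret, approximation

## 1. Introduction

In a *bottleneck combinatorial optimization problem* the cost of a solution is the largest weight of its elements. Classical examples are the bottleneck path, assignment and spanning tree problems. When the weights are known only to lie in intervals, the best choice is a *necessarily optimal* solution, one that is optimal for all realizations of the weights. Kasperski and Zieliński [1] characterized such solutions and extended the notion to fuzzy weights. They also observed that such solutions seldom exist, and so they relaxed the optimality requirement. For intervals this leads to a *minmax regret* solution, which by a result of Averbakh [2] can be found in polynomial time whenever the deterministic problem is polynomially solvable.

One can instead relax the requirement that only one solution is prepared. A decision maker may keep several routes or assignments ready and use the best of them once the weights are revealed. How many are needed to be sure of optimality? And if only $k$ can be kept, how should they be chosen?

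Preparing several solutions is an established idea. Buchheim and Kurtz [3] studied it for the worst-case value of a linear sum objective. Under interval uncertainty the worst-case value gains nothing from additional solutions, but the regret does. The regret of a set was used by Viappiani and Boutilier [4] in recommender systems and by Crema [5] in combinatorial problems with a linear sum objective. For that objective the case $k=1$ is already NP-hard for the classical problems. It is approximable within 2 [6], and lower bounds on its approximability have been obtained recently [7]. For the bottleneck objective with interval weights we are not aware of any result beyond the case $k=1$ treated in [1, 2].

Three ideas used below come from other areas. Our enumeration procedure follows the element-by-element scheme of Lawler, Lenstra and Rinnooy Kan [8] (see also [9]), and our part is to reduce its inner step to a path problem. Maximal common independent sets of two matroids are known to be efficiently enumerable [10], but we need minimal *projections* of common bases, of which there may be exponentially fewer. The recursion in Algorithm 1 adapts the one used by Blum and Singh [11] for learning $k$-term formulas. The use of hypergraph coloring in two of our reductions goes back to Pitt and Valiant [12].

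In this paper, we first characterize the regret of a set of solutions (Section 3.1). In Section 3.2 we construct a smallest necessarily optimal set for problems with matroid intersection structure. In Section 3.3 we study sets of at most $k$ solutions and obtain the classification in Table 1. In Section 4 we pass to fuzzy weights. The longer proofs are collected in the appendix.

| Bottleneck problem | $k=1$ [2] | $k=2$ | fixed $k\ge3$ |
|---|---|---|---|
| path (undirected or acyclic) | polynomial | PTAS, no FPTAS | PTAS, no FPTAS |
| spanning tree | polynomial | PTAS, no FPTAS | ratio 2, tight |
| assignment | polynomial | ratio 2, tight | ratio 2, tight |
| any polynomially solvable | polynomial | ratio 2 | ratio 2 |

Table 1: Minimizing the maximal regret of $k$ solutions under interval weights. (F)PTAS stands for a (fully) polynomial time approximation scheme. The negative results assume P $\ne$ NP.

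## 2. Preliminaries

We use the notation of [1]. Let $E$ be a set of $n$ elements and let $\Phi$ be a nonempty family of nonempty subsets of $E$, called *solutions*. The deterministic problem is

$$\mathcal{BP}:\quad \min_{X\in\Phi}\max_{e\in X}w_e .$$

One call to an algorithm for $\mathcal{BP}$ with 0-1 weights finds a solution inside a given set $Z\subseteq E$ or shows that there is none. In the path, assignment and spanning tree problems, $\Phi$ consists of the simple $s$–$t$ paths of a graph, the perfect matchings of a bipartite graph and the spanning trees of a graph, respectively. Parallel edges are allowed.

A problem is *matroidal* if $\Phi$ is the set of bases of a matroid $M$. We write $\mathrm{rk}$ for the rank function, $M|Z$ for restriction and $M/Z$ for contraction. Independence is always assumed to be testable in polynomial time. The facts about matroids used below can be found in [13].

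We say that $\mathcal{BP}$ has *intersection structure* if one can construct in polynomial time two matroids on a set $E\cup E_0$, where $E_0\cap E=\emptyset$, such that $Z\subseteq E$ contains a solution if and only if $Z\cup E_0$ contains a common base. Matroidal problems, assignments and spanning arborescences have this structure with $E_0=\emptyset$.

Paths in arbitrary graphs have it too. For a digraph, take vertices $v^+$ for $v\ne t$ and $v^-$ for $v\ne s$. Represent an arc $(u,v)$, where $u\ne t$ and $v\ne s$, by the edge $u^+v^-$, and put all edges $v^+v^-$ in $E_0$. Then $Z$ contains an $s$–$t$ path exactly when $Z\cup E_0$ contains a perfect matching. An undirected edge $uv$ is first replaced by an arc $(a,b)$ on two new vertices, together with auxiliary arcs $(u,a),(v,a),(b,u),(b,v)$, which go to $E_0$.

## 3. Sets of solutions in bottleneck problems with interval-valued weights

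Let the weight of $e$ lie in $[\underline w_e,\overline w_e]$, with nonnegative rational endpoints, and let $\Gamma$ be the product of these intervals. For a *scenario* $S\in\Gamma$, let $F(X,S)$ be the largest weight in $X$ and let $F^*(S)=\min_{X\in\Phi}F(X,S)$. Scenario $S_A^+$ takes upper bounds on $A$ and lower bounds elsewhere, and $S_A^-$ does the opposite.

For a nonempty set $\mathcal X\subseteq\Phi$ we define its *deviation* and its *maximal regret* as

$$\delta_{\mathcal X}(S)=\min_{X\in\mathcal X}F(X,S)-F^*(S),\qquad \overline\delta_{\mathcal X}=\max_{S\in\Gamma}\delta_{\mathcal X}(S).$$

We call $\mathcal X$ *necessarily optimal* if $\overline\delta_{\mathcal X}=0$. This covers both notions of necessary optimality in [1]: for a solution $X$ take $\{X\}$, and for an element $f$ take all solutions containing $f$. We are interested in the quantities

$$r_k=\min_{1\le|\mathcal X|\le k}\overline\delta_{\mathcal X},\qquad \kappa=\min\{k: r_k=0\}.$$

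### 3.1. Optimality evaluation

We call $\ell(Y)=\max_{e\in Y}\underline w_e$ the *level* of a solution $Y$. For a threshold $\tau$ let

$$L_\tau=\{e:\underline w_e\le\tau\},\qquad U_\tau=\{e:\overline w_e\le\tau\}\subseteq L_\tau .$$

For $r\ge0$, we say that a solution $X$ *$r$-covers* a solution $Y$ if $X\subseteq Y\cup U_{\ell(Y)+r}$.

**Proposition 1.** *Let $r\ge 0$ and $\mathcal X=\{X_1,\dots,X_k\}\subseteq\Phi$.*

*(a) $X$ $r$-covers $Y$ if and only if $F(X,S)\le F(Y,S)+r$ for all $S\in\Gamma$.*

*(b) $\overline\delta_{\mathcal X}\le r$ if and only if every solution is $r$-covered by a member of $\mathcal X$.*

*(c) The maximal regret is*

$$\overline\delta_{\mathcal X}=\max_{e_1\in X_1,\dots,e_k\in X_k}\max\Big\{0,\ \min_i\overline w_{e_i}-F^*\big(S^+_{\{e_1,\dots,e_k\}}\big)\Big\}.\tag{1}$$

PROOF. See Appendix A. □

For $k=1$, equality (1) is the formula of Averbakh [2]. It shows that $\overline\delta_{\mathcal X}$ can be computed by solving at most $n^k$ deterministic problems. It also shows that $\overline\delta_{\mathcal X}$ belongs to the set $R$ of nonnegative differences of interval endpoints, where $|R|=O(n^2)$.

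We say that $X$ *dominates* $Y$ if it 0-covers $Y$. By (a), dominance is a preorder on $\Phi$. Call a class of mutually dominating solutions *minimal* if no solution outside it dominates its members. By (b), a set is necessarily optimal exactly when it meets every minimal class. Hence we get the following corollary.

**Corollary 1.** *The number of minimal classes is $\kappa$. Starting from any necessarily optimal set and repeatedly deleting a member dominated by another member, we obtain a necessarily optimal set of size $\kappa$.*

### 3.2. Finding a smallest necessarily optimal set

The number $\kappa$ may be exponential. For instance, if all intervals equal $[0,1]$, then every spanning tree is needed. We therefore look for an algorithm that is polynomial in the input size and $\kappa$. Let $\mathcal T_\tau$ be the family of inclusion-minimal sets $T\subseteq L_\tau\setminus U_\tau$ such that $T\cup U_\tau$ contains a solution.

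**Proposition 2.** *For every $\tau$ we have $|\mathcal T_\tau|\le\kappa$. Choosing one solution inside $T\cup U_\tau$ for each $\tau\in\{\underline w_e:e\in E\}$ and each $T\in\mathcal T_\tau$ gives a necessarily optimal set.*

PROOF. Let $T\in\mathcal T_\tau$ and let $Y\subseteq T\cup U_\tau$ be a solution, so that $\ell(Y)\le\tau$. Any necessarily optimal set has a member $X\subseteq Y\cup U_{\ell(Y)}\subseteq T\cup U_\tau$. The minimality of $T$ gives $X\setminus U_\tau=T$, so different sets $T$ need different members. For the second claim, any solution $Y$ contains some $T\in\mathcal T_{\ell(Y)}$, and the solution chosen for this $T$ dominates $Y$. □

It remains to list the families $\mathcal T_\tau$. This leads to our first main result.

**Proposition 3.** *Suppose that $\mathcal{BP}$ has intersection structure. Given $k$, one can find a smallest necessarily optimal set, or conclude that $\kappa>k$, in time polynomial in the input size and $k$. Hence a smallest necessarily optimal set can be found in time polynomial in the input size and $\kappa$.*

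PROOF. See Appendix A. □

Polynomial solvability of $\mathcal{BP}$ alone does not suffice here, as a construction of the kind used in [8] shows. Let $E$ be the set of $2m$ literals of a Boolean formula with $m\ge2$ variables. Let $\Phi$ consist of the $m$ complementary pairs and all satisfying assignments. It is easy to test whether a set contains a solution, so $\mathcal{BP}$ is polynomially solvable. If all intervals equal $[0,1]$, dominance is inclusion, and $\kappa\le m$ holds exactly when the formula is unsatisfiable.

For matroidal problems $\kappa$ can be found without enumeration. Let $\tau_1<\dots<\tau_m$ be the distinct lower bounds, and write $L^j=L_{\tau_j}$, $U^j=U_{\tau_j}$ and $L^0=\emptyset$. Let $b(Z,U)$ be the number of bases of $M/U$ contained in $Z$. Put $\chi_j=1$ if $\mathrm{rk}(U^j\cap L^{j-1})=\mathrm{rk}(U^j)$, and $\chi_j=0$ otherwise.

**Proposition 4.** *If $\mathcal{BP}$ is a matroidal problem, then*

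$$\kappa=\sum_{j=1}^m\big(b(L^j,U^j)-\chi_j\,b(L^{j-1},U^j)\big).\tag{2}$$

PROOF. See Appendix A. □

For a graphic matroid each $b(Z,U)$ is a determinant, by Kirchhoff's matrix-tree theorem.

**Corollary 2.** *For the bottleneck spanning tree problem, $\kappa$ can be computed in time polynomial in the input size alone.*

As an example, suppose that two of four items must be selected, where $a$ has interval $[0,1]$ and $b,c,d$ have interval $[2,3]$. Each of the six solutions is optimal in some scenario and none is optimal in all. Formula (2) gives $\kappa=3$, which is attained by $\{a,b\},\{a,c\},\{a,d\}$.

### 3.3. Choosing $k$ robust solutions

Suppose now that only $k$ solutions can be kept, where $k$ is fixed. We first build a pool of polynomially many solutions whose maximal regret is at most $r_k$, and then select $k$ of them.

Fix $U\subseteq E$. A list of solutions *serves* a set $Z$ if, for every solution $Y\subseteq Z$, it has a member $X\subseteq Y\cup U$. Algorithm 1 finds such a list whenever one of length at most $j$ exists, although its own list may be longer.

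> **Algorithm 1:** Serve$(Z,j)$
>
> **Input:** Sets $Z,U\subseteq E$ and an integer $j\ge0$.
> **Output:** A list serving $Z$, or *failure*.
>
> 1. If $Z$ contains no solution, return the empty list.
> 2. If $j=0$, return *failure*.
> 3. Call Serve$(Z\setminus\{e\},j-1)$ for each $e\in Z$. Let $P$ be the set of those $e$ for which the call does not fail.
> 4. If $P\cup U$ contains a solution $X$, return $X$ together with all lists obtained in step 3. Otherwise return *failure*.

The pool is the union of the lists Serve$(L_\tau,k)$ over all lower bounds $\tau$, computed with $U=U_{\tau+r}$. Here $r$ is the smallest value in $R$ for which none of these calls fails.

**Proposition 5.** *For every problem $\mathcal{BP}$, a set of at most $k$ solutions with maximal regret at most $2r_k$ can be found using $n^{O(k^2)}$ operations and calls to an algorithm for the deterministic problem.*

PROOF. See Appendix A. □

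In particular, for fixed $k$ the inequality $\kappa\le k$ can be tested in polynomial time for every polynomially solvable $\mathcal{BP}$. The next proposition shows that the factor 2 is optimal.

**Proposition 6.** *It is NP-hard to distinguish $r_k\le1$ from $r_k\ge2$, even if all endpoints belong to $\{0,1,2,3,4\}$,*

*(a) for the bottleneck assignment problem and each fixed $k\ge2$;*

*(b) for the bottleneck spanning tree problem and each fixed $k\ge3$.*

PROOF. See Appendix A. □

The cases of Table 1 not covered by Proposition 6 are easier to approximate, but they remain hard to solve exactly.

**Proposition 7.** *Fix $\epsilon\in(0,1]$. A set of at most $k$ solutions with maximal regret at most $(1+\epsilon)r_k$ can be found in polynomial time*

*(a) for the bottleneck path problem in undirected or acyclic graphs and each fixed $k$;*

*(b) for every matroidal problem and $k=2$.*

PROOF. See Appendix A. □

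**Proposition 8.** *For each fixed $k\ge2$, computing $r_k$ is strongly NP-hard for the bottleneck spanning tree problem and for the bottleneck path problem, both in undirected and in acyclic graphs. These problems have no FPTAS unless P = NP.*

PROOF. See Appendix A. □

## 4. Sets of solutions in bottleneck problems with fuzzy-valued weights

### 4.1. A possibilistic formalization

As in [1], let the weights be unrelated fuzzy intervals $\widetilde W_e$, so that a scenario $S=(s_e)_{e\in E}$ has possibility $\pi(S)=\min_e\mu_{\widetilde W_e}(s_e)$. For $\lambda\in(0,1]$ the scenarios with $\pi(S)\ge\lambda$ form the product of the $\lambda$-cuts. We denote the maximal regret of $\mathcal X$ over this product by $\overline\delta^{\lambda}_{\mathcal X}$.

Let $\widetilde G$ be a fuzzy goal with $\lambda$-cuts $[0,\overline g^{\lambda}]$. We assume that the endpoints of all cuts are rational and computable in polynomial time for rational $\lambda$. The *degree of necessary soft optimality* of $\mathcal X$ is

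$$\mathrm N(\delta_{\mathcal X}\in\widetilde G)=\inf_S\max\{1-\pi(S),\ \mu_{\widetilde G}(\delta_{\mathcal X}(S))\}.\tag{3}$$

For $\widetilde G=\{0\}$ this is the *degree of necessary optimality*, that is, the certainty that $\mathcal X$ will contain an optimal solution. For $c\ge1$, let $c\widetilde G$ be the goal with cuts $[0,c\,\overline g^{\lambda}]$.

### 4.2. Choosing a robust set of solutions

The binary search of [1] carries over to sets, even if the interval problems are solved only approximately.

**Proposition 9.** *Let $\eta\in(0,1)$.*

*(a) If $\mathcal{BP}$ has intersection structure, then a set of at most $k$ solutions whose degree of necessary optimality is within $\eta$ of the maximum can be found in time polynomial in the input size, $k$ and $\log\eta^{-1}$.*

*(b) If $k$ is fixed and $\mathcal{BP}$ is polynomially solvable, then in time polynomial in the input size and $\log\eta^{-1}$ one can find $\mathcal X$ with $|\mathcal X|\le k$ and*

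$$\mathrm N(\delta_{\mathcal X}\in 2\widetilde G)\ \ge\ \max_{1\le|\mathcal Y|\le k}\mathrm N(\delta_{\mathcal Y}\in\widetilde G)-\eta .$$

*In the cases of Proposition 7, the factor 2 can be replaced with $1+\epsilon$ for any fixed $\epsilon>0$.*

PROOF. See Appendix A. □

## 5. Conclusions

In this paper, we have extended necessary optimality and minmax regret in bottleneck problems from single solutions to sets of solutions. For one solution both criteria are tractable whenever the deterministic problem is. For sets they behave differently. In the classical problems, a set of $k$ solutions with zero regret can be found, if it exists, in time polynomial in the input size and $k$. Minimizing a positive regret is strongly NP-hard already for two solutions, and Table 1 gives the best possible approximation guarantees for fixed $k$.

Two questions remain open. We do not know whether Proposition 7(a) holds for digraphs with cycles, to which Propositions 3 and 5 do apply. We also do not know how well $r_k$ can be approximated for the classical problems when $k$ is part of the input.

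## Appendix A.

**Proof (Proposition 1).** (a) If $X$ $r$-covers $Y$, then each $e\in X$ either belongs to $Y$ or has weight at most $\ell(Y)+r\le F(Y,S)+r$. Conversely, $F(Y,S_Y^-)=\ell(Y)$, so the single inequality

$$F(X,S_Y^-)\le F(Y,S_Y^-)+r\tag{A.1}$$

implies $X\setminus Y\subseteq U_{\ell(Y)+r}$.

(b) If $\overline\delta_{\mathcal X}\le r$, then for every $Y$ some $X\in\mathcal X$ satisfies (A.1) and thus $r$-covers $Y$. For the converse, apply (a) to a solution $Y$ that is optimal under $S$.

(c) The scenario $S^+_{\{e_1,\dots,e_k\}}$ gives the inequality $\ge$ in (1). Now let $0\le r<\overline\delta_{\mathcal X}$. By (b) there are a solution $Y$ and elements $e_i\in X_i\setminus Y$ with $\overline w_{e_i}>\ell(Y)+r$ for all $i$. Since $F^*(S^+_{\{e_1,\dots,e_k\}})\le\ell(Y)$, the right-hand side of (1) exceeds $r$. This gives the inequality $\le$. □

**Proof (Proposition 3).** By Proposition 2 and Corollary 1, it suffices to list $\mathcal T_\tau$, or to conclude that $|\mathcal T_\tau|>k$, within the stated time. The last claim then follows by doubling $k$.

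Call a subset of $E\cup E_0$ *good* if it contains a common base. This can be tested by matroid intersection. We may assume that $L_\tau\cup E_0$ is good, since otherwise $\mathcal T_\tau=\emptyset$. Write $L_\tau\setminus U_\tau=\{c_1,\dots,c_p\}$ and put

$$C_j=\{c_1,\dots,c_j\},\qquad A_j=E_0\cup U_\tau\cup\{c_{j+1},\dots,c_p\}.$$

Let $\mathcal H_j$ be the family of minimal sets $T\subseteq C_j$ for which $A_j\cup T$ is good. Then $\mathcal H_0=\{\emptyset\}$ and $\mathcal H_p=\mathcal T_\tau$. For $T\in\mathcal H_{j-1}$, let $\mathcal D(T)$ be the family of minimal sets $D\subseteq C_j\setminus T$ for which $A_j\cup T\cup D$ is good. We need three facts.

1. $|\mathcal H_{j-1}|\le|\mathcal H_j|$. Indeed, for $T\in\mathcal H_{j-1}$ the set $T\cup\{c_j\}$ contains some $T'\in\mathcal H_j$, and $T'\setminus\{c_j\}=T$ by the minimality of $T$.
2. $|\mathcal D(T)|\le|\mathcal H_j|$. Indeed, for $D\in\mathcal D(T)$ the set $T\cup D$ contains some $T'\in\mathcal H_j$, and $T'\setminus T=D$ by the minimality of $D$.
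3. Every $T'\in\mathcal H_j$ equals $T\cup D$ for some $T\in\mathcal H_{j-1}$ and $D\in\mathcal D(T)$. Indeed, $T'\setminus\{c_j\}$ contains some $T\in\mathcal H_{j-1}$, and $T'\setminus T\in\mathcal D(T)$ by the minimality of $T'$.

So we obtain $\mathcal H_j$ by listing all sets $T\cup D$ and keeping the minimal ones. We stop as soon as some $\mathcal D(T)$ or $\mathcal H_j$ has more than $k$ members, since then $|\mathcal T_\tau|>k$. It remains to list $\mathcal D(T)$ with polynomial delay.

Put $W=A_j\cup T$. If $W$ is good, then $\mathcal D(T)=\{\emptyset\}$. Otherwise take a common base $B$ in the good set $W\cup\{c_j\}$. Then $I=B\setminus\{c_j\}\subseteq W$ is one element short of a common base.

Let $\mathcal I_1,\mathcal I_2$ be the independent sets of the two matroids. The *exchange graph* of $I$ has vertex set $E\cup E_0\cup\{s,t\}$. For $y\in I$ and $x\in(E\cup E_0)\setminus I$ it has the following arcs:

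- $(s,x)$ if $I+x\in\mathcal I_1$, and $(x,t)$ if $I+x\in\mathcal I_2$;
- $(y,x)$ if $I-y+x\in\mathcal I_1$, and $(x,y)$ if $I-y+x\in\mathcal I_2$.

The augmenting path theorem [13, Section 41.2] states that a common independent set larger than $I$ exists if and only if this graph has an $s$–$t$ path. We apply it to the matroids restricted to $W\cup D$. Thus $W\cup D$ is good if and only if there is an $s$–$t$ path with all inner vertices in $W\cup D$.

Let $H$ be the digraph on $(C_j\setminus T)\cup\{s,t\}$ with an arc $(u,v)$ whenever the exchange graph has a $u$–$v$ path with all inner vertices in $W$. Then $\mathcal D(T)$ consists of the minimal inner vertex sets of $s$–$t$ paths in $H$.

Call a path $v_0=s,v_1,\dots,v_i$ in $H$ *tight* if there is no arc $(v_a,v_b)$ with $b>a+1$. For $D\in\mathcal D(T)$, a shortest $s$–$t$ path within $D\cup\{s,t\}$ is tight and uses all of $D$. Conversely, a tight $s$–$t$ path is the only $s$–$t$ path within its own vertex set. So $\mathcal D(T)$ corresponds bijectively to the tight $s$–$t$ paths.

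A tight path $v_0,\dots,v_i$ extends to a tight $s$–$t$ path if and only if $t$ is reachable from $v_i$ after deleting $v_0,\dots,v_{i-1}$ and all their out-neighbors other than $v_i$. Necessity is clear, and for sufficiency one appends a shortest such path. Backtracking with this test never enters a branch without an output, so it has polynomial delay. □

**Proof (Proposition 4).** If $X$ dominates $Y$, then $\ell(X)\le\ell(Y)$ by Proposition 1(a). Hence two solutions dominate each other exactly when they have the same level $\tau$ and the same part $T$ outside $U_\tau$. The solutions dominating this class are those contained in $T\cup U_\tau$. So the minimal classes correspond bijectively to the pairs $(j,T)$ such that $T\in\mathcal T_{\tau_j}$ and $(T\cup U^j)\cap L^{j-1}$ contains no solution.

In a matroid, $\mathcal T_{\tau_j}$ consists of the $b(L^j,U^j)$ bases of $M/U^j$ contained in $L^j$. For such a base $T$,

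$$\mathrm{rk}\big((T\cup U^j)\cap L^{j-1}\big)\le|T\cap L^{j-1}|+\mathrm{rk}(U^j\cap L^{j-1})\le|T|+\mathrm{rk}(U^j)=\mathrm{rk}(E).$$

So $(T\cup U^j)\cap L^{j-1}$ can contain a base only if $T\subseteq L^{j-1}$ and $\chi_j=1$. Under these two conditions it spans $T\cup U^j$, so it does contain a base. Corollary 1 now gives (2). □

**Proof (Proposition 5).** We show two properties of Algorithm 1 by induction on $j$. Both are clear if the algorithm stops in step 1 or step 2.

First, a returned list serves $Z$. If a solution $Y\subseteq Z$ misses some $e\in P$, then the list for $Z\setminus\{e\}$ has a suitable member. Otherwise $X\subseteq P\cup U\subseteq Y\cup U$.

Second, the algorithm does not fail if some list of at most $j$ solutions serves $Z$. As $Z$ contains a solution, this list has a member $X_1$ with $X_1\setminus U\subseteq Z$. Let $e\in X_1\setminus U$. No solution $Y\subseteq Z\setminus\{e\}$ satisfies $X_1\subseteq Y\cup U$, so the other members serve $Z\setminus\{e\}$. By induction $e\in P$. Hence $X_1\subseteq P\cup U$ and step 4 succeeds.

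By Proposition 1(b), an optimal set $\mathcal X^*$ of at most $k$ solutions serves $L_\tau$ when $U=U_{\tau+r_k}$. Since $r_k\in R$, the value $r$ used for the pool satisfies $r\le r_k$. Every solution $Y$ is $r$-covered by a member of the list for $\tau=\ell(Y)$. In particular, we can replace each member of $\mathcal X^*$ with a pool member that $r$-covers it. By Proposition 1(a), the resulting set has maximal regret at most $r_k+r\le2r_k$.

Each list has at most $1+n+\dots+n^{k-1}$ members, so the pool has size $n^{O(k)}$, and it is built with $n^{O(k)}$ calls. We evaluate (1) for all its nonempty subsets of size at most $k$ and return the best one. □

In the reductions we use the following NP-complete problem [14]. For a fixed $k\ge2$, given a hypergraph, decide whether it has a *proper $k$-coloring*, that is, a coloring of the vertices with no monochromatic hyperedge. It is set splitting for $k=2$ and includes graph coloring for $k\ge3$. We may assume that every hyperedge has at least two vertices and every vertex lies in a hyperedge. A *bundle* means $k+1$ parallel edges. A path or tree uses at most one edge of a bundle, so any $k$ paths or trees leave an edge of each bundle unused.

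**Proof (Proposition 6).** All endpoints will be integers, so $r_k$ is an integer by (1). It suffices to show that deciding $r_k\le1$ is NP-hard.

(a) Given a hypergraph, create vertices $s$ and $t$. For each hypergraph vertex $v$, lying in hyperedges $h_1,\dots,h_d$, create the path

$$s,\ a_{vh_1},b_{vh_1},\ a_{vh_2},b_{vh_2},\ \dots,\ a_{vh_d},b_{vh_d},\ t .$$

Its edges have interval $[0,2]$. The edges $a_{vh}b_{vh}$ are the *marked edges* of $v$, and the others are the *links* of $v$.

For each hyperedge $h$ and $i=1,\dots,|h|-1$, add an edge $x_{hi}y_{hi}$ on two new vertices, with interval $[0,0]$. Add the edges $x_{hi}a_{vh}$ and $y_{hi}b_{vh}$ for all $v\in h$, and the edge $st$, all with interval $[1,1]$. The graph is bipartite, with $s$ and the $b$- and $x$-vertices on one side.

A perfect matching of level 1 is 1-covered by every solution, because $U_2=E$. A perfect matching of level 0 is determined by its edge at $s$. It equals $Y_v$ for some $v$, where $Y_v$ consists of the links of $v$, the marked edges of all $u\ne v$, and all edges $x_{hi}y_{hi}$. Thus $X$ 1-covers $Y_v$ if and only if it has no marked edge of $v$ and no link of any $u\ne v$.

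Suppose that a proper $k$-coloring exists. For each color $i$, build $X_i$ as follows. Take $st$. For each $h$, take the edge $a_{vh}b_{vh}$ of one vertex $v\in h$ whose color is not $i$, and match the other $a$- and $b$-vertices of $h$ to its $x$- and $y$-vertices. Then $X_i$ 1-covers $Y_u$ for every $u$ of color $i$, so $r_k\le1$.

Conversely, let $X_1,\dots,X_k$ have maximal regret at most 1. Give $v$ a color $i$ such that $X_i$ 1-covers $Y_v$. Suppose that all vertices of some $h$ have color $i$. Since $|h|\ge2$, the matching $X_i$ has no links at all, and it has no edge $a_{vh}b_{vh}$. It must then match the $|h|$ vertices $a_{vh}$ to the $|h|-1$ vertices $x_{hi}$, a contradiction.

(b) We reduce from the Hamiltonian path problem in a connected cubic graph $H$, which is NP-complete [14]. Form a graph $G'$ by adding vertices $g$ and $z$ to $H$. Its *red* edges are $gv$ for all $v\in V(H)$. Its *blue* edges are those of $H$, an edge $b_0$ from $g$ to one vertex of $H$, and two parallel edges $b_1,b_2$ between $g$ and $z$.

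*Claim. $H$ has a Hamiltonian path if and only if $G'$ has connected spanning subgraphs $G_1,G_2,G_3$ such that, for every red edge $a$ and blue edge $b$, some $G_i$ avoids both.*

Let $P$ be a Hamiltonian path and put $G_1=P+b_0+b_2$. Every component of $H-E(P)$ has at least two vertices. Let each of $G_2,G_3$ consist of $E(H)\setminus E(P)$, the edge $b_1$, and one red edge to each component, with different red edges for $G_2$ and $G_3$. If $b\notin G_1$, then $G_1$ avoids $a$ and $b$. Otherwise both $G_2$ and $G_3$ avoid $b$, and one of them avoids $a$.

For the converse, note two rules. If a blue edge lies in two of the subgraphs, then the third has no red edge. A subgraph with no red edge contains $b_0$.

Each $G_i$ contains $b_1$ or $b_2$, so one of these edges lies in two subgraphs, say $G_2$ and $G_3$. Hence $G_1$ is entirely blue and contains $b_0$. It follows that no red edge lies in both $G_2$ and $G_3$. If $G_1$ and $G_2$ shared an edge, the rules would give $b_0\in G_3$ and then $b_0\in G_2$, so no subgraph would avoid $b_0$. Thus $G_1$ is edge-disjoint from $G_2$, and likewise from $G_3$.

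Each $v\in V(H)$ has only one red edge, so it has a blue edge in $G_2$ or $G_3$. This edge is not in $G_1$, and hence it is an edge of $H$. Therefore $G_1\cap E(H)$ is a connected spanning subgraph of $H$ of maximum degree at most 2, and it contains a Hamiltonian path. This proves the claim.

We now build the instance. Split the vertices of $G'$ so that its edges become pairwise disjoint. Call these edges *marked* and give them interval $[0,2]$. Join the copies of each vertex by a path of edges with interval $[1,1]$. Arrange the red marked edges in a ring in which they alternate with bundles, and do the same with the blue ones. Join the two rings by one more bundle. All bundle edges have interval $[0,2]$.

Next choose $k-3$ spanning trees of level 0 that differ only in the edge taken from the last bundle. Call them *special*, and decrease the lower bounds of their edges to $-2$. They are the only trees of level $-2$, and each is 1-covered only by itself, since $U_{-1}=\emptyset$. Adding 2 to all endpoints changes no regret and puts them in $\{0,\dots,4\}$. We argue with the unshifted values.

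Suppose that $G_1,G_2,G_3$ exist. Let $X_i$ be a spanning tree that uses only marked edges of $G_i$ and $[1,1]$ edges. A tree of level 0 omits at most one red and at most one blue marked edge, so some $X_i$ 1-covers it. A tree of level 1 is 1-covered by every solution. Adding the special trees, we get $r_k\le1$.

Conversely, let $|\mathcal X|\le k$ and $\overline\delta_{\mathcal X}\le1$. Then $\mathcal X$ contains the special trees, so at most three of its members are free of bundle edges. The marked edges of each such member form a connected spanning subgraph of $G'$. For a red edge $a$ and a blue edge $b$, let $Y_{ab}$ consist of all other marked edges and, from each bundle, one edge unused by $\mathcal X$. This is a spanning tree of level 0. A member that 1-covers it has no bundle edge and avoids $a$ and $b$. So the subgraphs in the claim exist, where we repeat one if there are fewer than three. □

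**Proof (Proposition 7).** Proposition 5 handles the case $r_k=0$. We will make polynomially many guesses, evaluate each resulting set by (1), and return the best. So we may assume that $r=r_k>0$ is known. Let $X_1,\dots,X_k$ be optimal, with repetitions allowed.

Round every lower bound up to a multiple of $\epsilon r$. Let $\Lambda$ be the set of resulting values $\tau$ for which $L_\tau$ contains a solution. A family of sets *captures* $L_\tau$ if every solution inside $L_\tau$ contains a member of the family. It suffices to find solutions $X_1',\dots,X_k'$ such that

$$\text{the sets } X_i'\setminus U_{\tau+r}\ \text{ capture } L_\tau\ \text{ for every }\tau\in\Lambda.\tag{A.2}$$

Indeed, taking $\tau$ to be the rounded level of a solution $Y$ shows that $Y$ is then $(1+\epsilon)r$-covered.

By Proposition 1(b), the sets $T_{i\tau}=X_i\setminus U_{\tau+r}$ capture $L_\tau$. Choose a minimal index set $I_\tau$ such that the sets $T_{i\tau}$, $i\in I_\tau$, still capture it. By minimality, $T_{i\tau}\subseteq L_\tau$ for $i\in I_\tau$. In both cases we will define sets $W_{i\tau}\supseteq T_{i\tau}$, $i\in I_\tau$, with two properties:

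(i) $W_{i\tau}$ belongs to a family that can be listed in polynomial time;

(ii) $W_{i\tau}\subseteq X_i$ whenever $\tau\ge\ell(X_i)$.

Given such sets, put

$$Z_i=\bigcap_{\tau\in\Lambda:\ i\in I_\tau}(W_{i\tau}\cup U_{\tau+r})\ \supseteq X_i,$$

where an empty intersection equals $E$. If $i\in I_\tau$, then $X_i\subseteq L_\tau\cup U_{\tau+r}$, so $\tau\ge\ell(X_i)-r$. Hence at most $\lceil1/\epsilon\rceil$ terms have $\tau<\ell(X_i)$. By (ii) the remaining terms equal $X_i\cup U_{\tau+r}$, so only the one with the smallest $\tau$ matters. Thus $Z_i$ is an intersection of at most $\lceil1/\epsilon\rceil+1$ terms, and by (i) we can guess $Z_1,\dots,Z_k$. Below we drop the index $\tau$ when it is fixed.

(a) Enlarge the sets $T_i$, $i\in I$, to sets $W_i\subseteq L$ that still capture $L$, until no further element can be added to any of them. Then any paths $X_i'\subseteq Z_i$ satisfy (A.2), and it remains to check (i) and (ii).

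If $\tau\ge\ell(X_i)$, then $X_i\subseteq L$, so $X_i$ contains some $W_h$ with $h\in I$. Then $T_h\subseteq T_i$, and the minimality of $I$ forces $h=i$. This proves (ii).

To prove (i), fix $i\in I$. Call an $s$–$t$ path in $L$ *private* if it contains no $W_h$ with $h\in I\setminus\{i\}$. A private path $Y$ exists by the minimality of $I$. By its maximality, $W_i$ is the intersection of all private paths. Form a set $Q$ by choosing one element of $W_h\setminus Y$ for each $h\in I\setminus\{i\}$. Then $|Q|<k$ and all $s$–$t$ paths in $L\setminus Q$ are private. Let $b_1,\dots,b_m$ be the edges common to all these paths, in the order in which each of them traverses these edges. We have $W_i\subseteq\{b_1,\dots,b_m\}$.

A *gap* is a pair $j,j'$ with $j'>j+1$ such that $b_j,b_{j'}\in W_i$ and $b_{j+1},\dots,b_{j'-1}\notin W_i$. For each gap there is a private path $Y'$ that contains $b_j$ and $b_{j'}$ but avoids $b_{j+1}$.

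In an acyclic graph, the part of $Y'$ between $b_j$ and $b_{j'}$ contains an arc of $Q$. Otherwise, substituting this part into $Y$ would give a path in $L\setminus Q$ avoiding $b_{j+1}$. Different gaps occupy disjoint ranges of a topological order, so there are at most $|Q|$ gaps.

In an undirected graph, deleting $b_1,\dots,b_m$ splits the component of $s$ in $L\setminus Q$ into parts $V_0\ni s,V_1,\dots,V_m\ni t$, where $b_j$ joins $V_{j-1}$ and $V_j$. The set $V_j$ contains neither $s$ nor $t$, so $Y'$ has a second edge leaving $V_j$ besides $b_j$. This edge is not $b_{j+1}$, so it lies in $Q$. An edge has two ends, so there are at most $2|Q|$ gaps.

In both cases $W_i$ is determined by $Q$ and fewer than $2k$ blocks of consecutive edges $b_j$. This leaves $n^{O(k)}$ possibilities and proves (i).

(b) Let $K=K_\tau$ be the set of elements common to all bases inside $L_\tau$. If $I=\{i\}$, then $T_i\subseteq K$ and we put $W_i=K$.

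Suppose that $I=\{1,2\}$. By minimality, $T_1\setminus K$ and $T_2\setminus K$ are both nonempty. For $e\in T_1\setminus K$ and $e'\in T_2\setminus K$, every base inside $L$ meets $\{e,e'\}$. So $e\ne e'$, and these elements are parallel in the dual of $M|L$. Hence $(T_1\cup T_2)\setminus K$ lies in one parallel class $C$ of this dual. Every base inside $L$ omits at most one element of $C$. Put $W_i=K\cup C$ if $\tau<\ell(X_i)$, and $W_i=(K\cup C)\cap X_i$ otherwise. Each $W_i$ has the form $K$, $K\cup C$ or $K\cup C\setminus\{e\}$, so (i) and (ii) hold.

Let $J=\bigcap_{\tau\in\Lambda}(K_\tau\cup U_{\tau+r})$. Every base inside $L_\tau$ contains $T_{1\tau}\cap T_{2\tau}$, so $X_1\cap X_2\subseteq J$. Hence there are bases $X_1'\subseteq Z_1$ and $X_2'\subseteq Z_2$ with $X_1'\cap X_2'\subseteq J$. We find such bases by intersecting the direct sum of $M|Z_1$ and $M|Z_2$ with the partition matroid that allows only one copy of each element outside $J$.

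These bases satisfy (A.2). If $I_\tau=\{i\}$, then $X_i'\setminus U_{\tau+r}\subseteq K$. Otherwise both sets $X_i'\setminus U_{\tau+r}$ lie in $K\cup C$ and have no common element in $C$. A base inside $L_\tau$ contains $K$ and omits at most one element of $C$, so it contains one of them. □

**Proof (Proposition 8).** Take a hypergraph with vertices $1,\dots,q$ and hyperedges $h_1,\dots,h_m$, and put $r=q+1$. Create vertices $s=z_0,z_1,\dots,z_m=t$. For each $j$ and $v\in h_j$, create a *marked edge* $(a_{vj},b_{vj})$ of $v$ with interval $[0,r+v+1]$. Add the edges $(z_{j-1},a_{vj})$ and $(b_{vj},z_j)$ with interval $[r,r]$.

List all vertices in the following order: $z_0$, the pairs $a_{v1},b_{v1}$, then $z_1$, the pairs $a_{v2},b_{v2}$, and so on. Join every two consecutive vertices by a bundle. Its edges have interval $[v,2r]$ if they are parallel to a marked edge of $v$, and $[0,2r]$ otherwise. Directing all edges forward gives an acyclic graph. The argument below applies to directed paths, undirected paths and spanning trees alike.

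A solution containing an $[r,r]$ edge is $r$-covered by every solution, since $U_{2r}=E$. Any other solution has exactly one edge between every two consecutive vertices. Its level is some $v\in\{0,\dots,q\}$, and it contains the marked edges of all $u>v$. The set $U_{v+r}$ consists of the $[r,r]$ edges and the marked edges of all $u<v$.

Given a proper $k$-coloring, build $X_i$ by choosing, for each $j$, one edge $(a_{vj},b_{vj})$ with $v$ not of color $i$, and completing the solution with $[r,r]$ edges. Then $X_i$ $r$-covers every solution whose level is 0 or a vertex of color $i$. Hence $r_k\le r$.

Conversely, let $X_1,\dots,X_k$ have maximal regret at most $r$. For each $v\in\{1,\dots,q\}$, form a solution $Y_v$ from the marked edges of all $u\ne v$, completed with bundle edges used by no $X_i$. Its level is $v$. Give $v$ a color $i$ such that $X_i$ $r$-covers $Y_v$. Then $X_i$ has no bundle edge and no marked edge of $v$. As $X_i$ connects $s$ to $t$, it contains some edge $(a_{uj},b_{uj})$ for every $j$. So no hyperedge is monochromatic.

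Finally, $r_k$ is an integer not exceeding $2q+2$, so an FPTAS would compute it exactly in polynomial time. □

**Proof (Proposition 9).** Let $\lambda\in(0,1)$. If $\overline\delta^{\lambda}_{\mathcal X}\le\overline g^{1-\lambda}$, then every scenario contributes at least $1-\lambda$ to (3). Otherwise some scenario with $\pi(S)\ge\lambda$ contributes at most $1-\lambda$. So $\mathrm N(\delta_{\mathcal X}\in\widetilde G)\ge1-\lambda$ in the first case and $\mathrm N(\delta_{\mathcal X}\in\widetilde G)\le1-\lambda$ in the second. The same holds for $c\widetilde G$.

For (b), let $c$ be the approximation ratio from Proposition 5 or 7. Start with $\lambda_1=0$, $\lambda_2=1$ and a stored set consisting of any one solution. At the midpoint $\lambda$, compute a $c$-approximate set $\mathcal X$ for the $\lambda$-cuts. If $\overline\delta^{\lambda}_{\mathcal X}\le c\,\overline g^{1-\lambda}$, store $\mathcal X$ and set $\lambda_2=\lambda$. Otherwise every set of at most $k$ solutions has maximal regret greater than $\overline g^{1-\lambda}$, and we set $\lambda_1=\lambda$.

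Throughout, the stored set has degree at least $1-\lambda_2$ for $c\widetilde G$, while the optimal degree for $\widetilde G$ is at most $1-\lambda_1$. After $\lceil\log_2\eta^{-1}\rceil$ steps we have $\lambda_2-\lambda_1\le\eta$. For (a), take $\widetilde G=\{0\}$ and use Proposition 3 at each step. □
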